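# Gaussian Locally Asymptotically Self-similar Processes Can Be Clustered Almost Surely Exactly When Their Indexes Differ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether locally asymptotically self-similar processes can be clustered almost surely when the number of clusters is known. For Gaussian processes this is possible if and only if the clusters have pairwise distinct functional indexes. When the clusters share their index and differ in scale, a quadratic variation algorithm finds the ground truth with probability tending to 1. Yet in the worst case no Borel function of the entire continuous paths does better than a blind guess. The proof rests on Borel determinacy. It also shows that Blackwell's theorem on the non-identifiability of limits in probability holds within the class of Gaussian sequences.

## 1 Introduction

Cluster analysis on stochastic processes aims to group sample paths according to the mechanisms that generated them. An algorithm is *weakly consistent* if it outputs the ground truth with probability tending to 1. It is *strongly consistent* if, almost surely, it makes only finitely many mistakes. Khaleghi et al. (2016) obtained strongly consistent algorithms for stationary ergodic processes, and Peng et al. (2019a) treated covariance stationary ergodic ones.

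Peng et al. (2018) then turned to locally asymptotically self-similar processes. Their Assumption $(\mathcal A)$ asks the increments of the tangent processes to be autocovariance ergodic, and their ground truth is given by the covariance structures of these increments. They point out that their consistency theorems, unlike the earlier ones, hold in probability rather than almost surely.

In this paper we ask whether this loss can be avoided, at least for Gaussian processes, which include their leading example, multifractional Brownian motion (mBm). One would expect so. Under regularity conditions on the covariance, the local scale of a Gaussian process is an almost sure limit of quadratic variations (Baxter, 1956; Gladyshev, 1961). Related statistics recover the local index (Istas and Lang, 1997; Bardet and Surgailis, 2011). Moreover, we allow an algorithm to use the whole continuous paths in any Borel way.

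We consider Gaussian processes whose tangent process at $t$ is $\sigma(t)B^{H(t)}$, where $B^h$ is the standard fractional Brownian motion (fBm) with index $h$. Our results are the following.

**(1)** Strongly consistent clustering is possible if and only if the functional indexes $H(\bullet)$ of the clusters are pairwise distinct (Theorem 3). This distinctness, which is assumed in the survey of Peng et al. (2019b), is thus the exact condition.

**(2)** If the clusters differ only in $\sigma(\bullet)$, a weakly consistent algorithm exists (Proposition 3). However, the minimax success probability of Borel functions of the whole paths equals that of a uniformly random partition (Theorem 2). This is our main result. It holds even if $H$ and the scales are known, and the paths in each cluster are independent with exactly the same law.

**(3)** No Borel function recovers the limit of every Gaussian sequence that converges in probability to a constant (Corollary 1). None recovers the quadratic variation of every locally Brownian Gaussian process (Corollary 2).

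The closest earlier work concerns a question of Simons (1971): can a limit in probability be read from one realization of the sequence? Blackwell (1980) proved that no Borel function does this for all sequences of $0$–$1$ random variables; see von Weizsäcker (1996) for a review. Recently Yao (2026) constructed two families of stationary ergodic binary processes that admit a weakly consistent test but no strongly consistent one. To our knowledge, no Gaussian version of Blackwell's theorem was known.

We borrow from Blackwell the idea of running many trials, each unlikely to succeed, so that one of them does. His construction does not transfer, because a Gaussian sequence cannot react to a success. In fact the statement is false for bounded Gaussian sequences (Remark 2). We replace his Baire category argument by an infinite game played on covariance matrices.

The paper is organized as follows. Section 2 introduces the processes and the clustering problem. Section 3 contains the positive results, which are elementary and use classical statistics. Section 4 proves the key theorem on Gaussian sequences. Section 5 transfers it to sample paths, and Section 6 concludes.

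## 2 A Class of Gaussian Locally Asymptotically Self-similar Processes

Processes are indexed by $[0,1]$, and $C[0,1]$ carries its Borel $\sigma$-field. We write $\mathbb N=\{1,2,\ldots\}$. The letter $C$ denotes constants that may change from line to line.

**Definition 1.** A *local form* is a pair $(H,\sigma)$ of continuous functions $H:[0,1]\to(0,1)$ and $\sigma:[0,1]\to(0,\infty)$ such that
$$\sup_{|t-s|\le\tau}|H(t)-H(s)|=o\big(1/\log(1/\tau)\big),\quad\text{as }\tau\to0^+.\tag{1}$$
We denote by $\mathcal G(H,\sigma)$ the set of laws of centered Gaussian processes $Z$ with continuous paths such that
$$\sup_{0<|t-s|\le\tau}\left|\frac{\mathbb E(Z(t)-Z(s))^2}{|t-s|^{2H(t)}}-\sigma(t)^2\right|\xrightarrow[\tau\to0^+]{}0.\tag{2}$$

Condition (1) is no restriction, since it follows from (2) by exchanging $s$ and $t$. Examples are fBm, and mBm with a Lipschitz index. We write $h_-=\min H$ and $h_+=\max H$.

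**Proposition 1.** *A process with law in $\mathcal G(H,\sigma)$ satisfies Assumption $(\mathcal A)$ on $[0,1)$. More precisely, for each $t\in[0,1)$,*
$$\left\{\frac{Z(t+\tau u)-Z(t)}{\tau^{H(t)}}\right\}_{u\ge0}\xrightarrow[\tau\to0^+]{f.d.d.}\left\{\sigma(t)B^{H(t)}(u)\right\}_{u\ge0},$$
*and the increments of the limit are autocovariance ergodic.*

**Proof.** Fix $u,v\ge0$. Applying (2) to the points $t+\tau u$ and $t+\tau v$, and then (1), we get
$$\tau^{-2H(t)}\,\mathbb E\big(Z(t+\tau u)-Z(t+\tau v)\big)^2\xrightarrow[\tau\to0^+]{}\sigma(t)^2|u-v|^{2H(t)},\tag{3}$$
uniformly over those $t$ for which both points lie in $[0,1]$. By polarization the covariances converge, hence so do the Gaussian finite dimensional distributions. The increments of fBm are stationary and Gaussian with autocovariance tending to $0$, so they are autocovariance ergodic. ∎

We now fix integers $N>\kappa\ge2$ and $\kappa$ distinct local forms $(H_1,\sigma_1),\ldots,(H_\kappa,\sigma_\kappa)$.

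**Definition 2.** A *model* consists of laws $\mu_l\in\mathcal G(H_l,\sigma_l)$, $l=1,\ldots,\kappa$, and a surjection $c:\{1,\ldots,N\}\to\{1,\ldots,\kappa\}$. Under it the paths $Z^1,\ldots,Z^N$ are independent, and $Z^i$ has law $\mu_{c(i)}$. The *ground truth* $G$ is the partition of $\{1,\ldots,N\}$ into the level sets of $c$.

Two paths are thus in one cluster exactly when their tangent processes have the same covariance structure at every time.

**Definition 3.** A *rule* is a Borel map $f$ from $C[0,1]^N\times[0,1]$ to the set of partitions of $\{1,\ldots,N\}$ into $\kappa$ blocks. Its last argument is an independent uniform random seed. An *algorithm* is a sequence $(f_n)$ of rules. It is *weakly consistent* if $\mathbb P(f_n=G)\to1$ under every model. It is *strongly consistent* if $\mathbb P(f_n=G\text{ for all large }n)=1$ under every model.

Rules may depend on the local forms. The definition covers every sampling scheme, and also normalizations that use the true index.

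## 3 Dissimilarity Measures and Consistent Algorithms

We use the offline farthest-point algorithm of Peng et al. (2018). It takes the two most dissimilar paths as centers and repeatedly adds the path farthest from the chosen centers, until there are $\kappa$ of them. It then assigns each path to the nearest cluster. It outputs $G$ whenever every dissimilarity within a cluster is smaller than every dissimilarity between clusters.

### 3.1 Clusters with Distinct Indexes

Let $(t_m)_{m\ge1}=(0,\frac12,\frac14,\frac34,\frac18,\ldots)$ list the dyadic rationals of $[0,1)$. Let $\widehat H_n(z,t)$ be $-n^{-1}\log_2|z(t+2^{-n})-z(t)|$, truncated to $[0,1]$, and put
$$\widehat d_n(z,z'):=\sum_{m=1}^n2^{-m}\big|\widehat H_n(z,t_m)-\widehat H_n(z',t_m)\big|.$$

**Proposition 2.** *If $H_1,\ldots,H_\kappa$ are pairwise distinct, the farthest-point algorithm based on $\widehat d_n$ is strongly consistent.*

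**Proof.** Let $Z$ have law in $\mathcal G(H,\sigma)$ and fix $t<1$. The variable $W_n=2^{nH(t)}(Z(t+2^{-n})-Z(t))$ is centered Gaussian, with variance tending to $\sigma(t)^2>0$. Hence $\mathbb P(|W_n|\notin[n^{-2},n])=O(n^{-2})$, and $\widehat H_n(Z,t)\to H(t)$ a.s. by the Borel–Cantelli lemma. Therefore
$$\widehat d_n(Z^i,Z^{i'})\longrightarrow\sum_{m\ge1}2^{-m}|H_{c(i)}(t_m)-H_{c(i')}(t_m)|\quad\text{a.s.}$$
By continuity of the indexes, the limit vanishes if and only if $c(i)=c(i')$. ∎

### 3.2 Clusters with a Common Index

Suppose that $H_1=\cdots=H_\kappa=H$, and put
$$\widehat A_n(z,t):=\frac1n\sum_{0\le m<nt}n^{2H(m/n)}\Big(z\big(\tfrac{m+1}n\big)-z\big(\tfrac mn\big)\Big)^2,\qquad \widehat d\,'_n(z,z'):=\int_0^1\big|\widehat A_n(z,t)-\widehat A_n(z',t)\big|\,\mathrm dt.$$

**Proposition 3.** *If $Z$ has law in $\mathcal G(H,\sigma)$, then $\widehat A_n(Z,t)\to\int_0^t\sigma(s)^2\,\mathrm ds$ in $L^2(\mathbb P)$, uniformly in $t$. Consequently the farthest-point algorithm based on $\widehat d\,'_n$ is weakly consistent.*

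**Proof.** The means converge uniformly by (2). To bound the variance, put $W_m=n^{H(m/n)}(Z(\frac{m+1}n)-Z(\frac mn))$ and fix $K\in\mathbb N$. By (1), (3) and polarization, uniformly for $|m-m'|<K$,
$$\mathrm{Cov}(W_m,W_{m'})=\sigma(m/n)^2\rho_{H(m/n)}(m-m')+o(1),$$
where $\rho_h$ is the autocovariance of the unit increments of $B^h$. For $h\in[h_-,h_+]$ we have $|\rho_h(m)|\le C(1+|m|)^{2h_+-2}$.

Since $\mathrm{Cov}(W_m^2,W_{m'}^2)=2\,\mathrm{Cov}(W_m,W_{m'})^2$, a sum of $K$ consecutive terms $W_m^2$ has variance at most $CK^2a_K+o(1)$, where $a_K:=K^{-1}\sum_{m=1}^Km^{4h_+-4}$. Cut the sum defining $\widehat A_n$ into such blocks and fewer than $K$ remaining terms. Minkowski's inequality gives
$$\limsup_{n\to\infty}\ \sup_t\ \mathrm{Var}\,\widehat A_n(Z,t)\le Ca_K,$$
and $a_K\to0$ as $K\to\infty$. This proves the first claim. It follows that $\widehat d\,'_n(Z^i,Z^{i'})$ converges in probability to a constant, which vanishes if and only if $c(i)=c(i')$. ∎

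**Remark 1.** The error terms above depend on the law only through the left-hand side of (2). If this is bounded by a known function of $\tau$ tending to $0$, one subsequence of the algorithm has summable error probabilities under all such models. The obstruction found below therefore comes from the absence of a rate in the definition of local asymptotic self-similarity.

## 4 Borel Functions of Gaussian Sequences

In this section $M\ge2$ and $N\ge1$ are arbitrary integers, and the following objects are given.

- Borel functions $\varphi_1,\ldots,\varphi_M:(\mathbb R^{\mathbb N})^N\to[0,1]$ with $\sum_a\varphi_a\le1$.
- For each $k\in\mathbb Z$, an $N$-tuple $U_k=(U_k^1,\ldots,U_k^N)$ of random sequences, all on one probability space. We assume that $U_k=0$ for $k\le M$, and that each $U_k^i$ takes its values in a non-random finite dimensional subspace of $\ell^\infty$.

One should think of the $U_k$ with $k\equiv a\pmod M$ as finer and finer approximations of hypothesis $a$, and of $\varphi_a$ as the probability of accepting that hypothesis. The total variation distance is $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

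### 4.1 Planting One Trial among Many

The first lemma is the standard averaging of likelihood ratios.

**Lemma 1.** *Let $Q$ be a probability measure. Let $(\Xi,V)$ have a law absolutely continuous with respect to $\pi\otimes Q$, for some $\sigma$-finite measure $\pi$. Let $g=(g_1,\ldots,g_T)$ be i.i.d. with law $Q$ and let $\theta$ be uniform on $\{1,\ldots,T\}$, with $g$, $\theta$ and $(\Xi,V)$ independent. Obtain $g^*$ from $g$ by replacing $g_\theta$ with $V$. Then the total variation distance between the laws of $(\Xi,g)$ and $(\Xi,g^*)$ tends to $0$ as $T\to\infty$.*

**Proof.** Dividing the joint density by the marginal density of $\Xi$, we see that $(\Xi,V)$ has a density $\rho$ with respect to $\mathrm{law}(\Xi)\otimes Q$, and $\int\rho(\Xi,\cdot)\,\mathrm dQ=1$ a.s. The law of $(\Xi,g^*)$ then has density $T^{-1}\sum_t\rho(\Xi,g_t)$ with respect to that of $(\Xi,g)$. So the distance equals
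$$\frac12\,\mathbb E\Big|\frac1T\sum_{t=1}^T\rho(\Xi,g_t)-1\Big|.$$
The conditional expectation given $\Xi$ is at most $2$, and it tends to $0$ by the law of large numbers in $L^1$. Dominated convergence completes the proof. ∎

### 4.2 A Game on Covariance Matrices

Choose increasing finite dimensional subspaces $E_k\subset\ell^\infty$, $k\in\mathbb Z$, such that $E_k=\{0\}$ for $k\le0$ and $U^i_k\in E_k$ for all $i$.

*Convention.* For each Gaussian noise introduced below ($O_k,O_k',\zeta,Y_k,\Gamma_k,g_q,\xi_q$) we describe one component. The symbol stands for an $N$-tuple of independent copies of that component. All these noises are independent of each other and of $(U_k)_k$.

Let $\zeta(n)$, $n\in\mathbb N$, be i.i.d. standard normal. Let $O_k$ and $O'_k$ be centered Gaussian vectors of $E_k$ that have densities on $E_k$ and whose coordinates all have variance at most $2^{-k}$. They exist because $E_k$ is spanned by finitely many bounded sequences. Define the *backgrounds*
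$$B_k:=U_k+O'_k+\sum_{m>k}O_m,$$
where the series converges a.s. in each coordinate. Then $\mathrm{Var}(B_k(n)-U_k(n))\le2^{1-k}$, and
$$B_m-B_{m-1}=U_m-U_{m-1}+O'_m-O'_{m-1}-O_m\in E_m.\tag{4}$$

Players $1,\ldots,M$ move cyclically, so that move $k\in\mathbb N$ belongs to the player $a\equiv k\pmod M$. Set $\varepsilon_0=1$ and $r_1=\cdots=r_M=0$. **Move $k$** consists of:

1. a non-empty finite interval $I_k\subset\mathbb N$ that starts right after $I_{k-1}$ (at $1$ if $k=1$);
2. a label $\beta(n)\in\{k-M,k\}$ for each $n\in I_k$;
3. positive semidefinite matrices $F_k$ and $S_k$ indexed by $I_k$, such that
$$\operatorname{rank}F_k\le r_k,\qquad F_k(n,n)\le1,\qquad S_k(n,n)\le\varepsilon_{k-1}\quad(n\in I_k);\tag{5}$$
4. a number $\varepsilon_k\in(0,\varepsilon_{k-1}]$ and an integer $r_{k+M}\ge0$.

So each player sets a variance bound for those who follow, and announces his own rank one round ahead. A legal move always exists. A *position* is a finite sequence of legal moves. An infinite play $\omega$ determines the law $P_\omega$ on $(\mathbb R^{\mathbb N})^N$ of the sequence
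$$B_{\beta(n)}(n)+Y_k(n)+\frac{\zeta(n)}n,\qquad n\in I_k,\ k\in\mathbb N,\tag{6}$$
where $Y_k$ is centered Gaussian with covariance matrix $F_k+S_k$.

We use the Borel determinacy theorem (Martin, 1975; Kechris, 1995, Theorem 20.5), which reads as follows. Two players alternately choose legal moves from an arbitrary set, a legal move being always available. The set of infinite plays carries the topology whose basic open sets prescribe finitely many initial moves. If the set of plays won by one player is Borel, then one of the two players has a winning strategy.

**Lemma 2.** *There are a player $a$ and a joint strategy $\mathfrak s$ of the other players such that $\int\varphi_a\,\mathrm dP_\omega\le1/M$ for every play $\omega$ consistent with $\mathfrak s$.*

**Proof.** Any finite dimensional marginal of $P_\omega$ is determined by finitely many moves, so $\omega\mapsto P_\omega$ is weakly continuous. The map $P\mapsto\int\varphi_a\,\mathrm dP$ is Borel (Kechris, 1995, Theorem 17.24). Hence $\{\omega:\int\varphi_a\,\mathrm dP_\omega>1/M\}$ is Borel.

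Let player $a$ aim at this set against the coalition of the others, whose consecutive moves count as one move. This game is determined. If the lemma failed, every player $a$ would have a winning strategy in his own game. Playing these $M$ strategies against each other would give a play with $\sum_a\int\varphi_a\,\mathrm dP_\omega>1$, which is impossible. ∎

### 4.3 Imitating a Strategy with a Single Gaussian Noise

**Theorem 1.** *For every $\delta>0$ there exist $a\in\{1,\ldots,M\}$, non-random integers $k(n)\equiv a\pmod M$ with $k(n)\to\infty$, and a centered Gaussian sequence $\eta$ with $\mathrm{Var}\,\eta(n)\to0$, for which the following holds. If $\eta^1,\ldots,\eta^N$ are independent copies of $\eta$, independent of $(U_k)_k$, and*
$$X^i(n)=U^i_{k(n)}(n)+\eta^i(n),$$
*then $\mathbb E\,\varphi_a(X^1,\ldots,X^N)\le1/M+\delta$.*

The idea is to try many replies of $\mathfrak s$ one after another, each with a tiny variance. By Lemma 1 we may pretend that one of these trials is played at full size. The trials before it pass as part of a legal move of player $a$ because their variance is small. The trials after it pass as part of his next move because their rank was announced in time.

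**Proof.** Take $a$ and $\mathfrak s$ from Lemma 2. We build the required sequence $X$ and an auxiliary sequence $X^*$ in stages $k=a,a+M,a+2M,\ldots$. Stage $k$ covers a finite non-random interval $(n_k,n_{k+M}]$, on which
$$X(n)=B_k(n)+Y(n)+\frac{\zeta(n)}n,\tag{7}$$
for a centered Gaussian noise $Y$ to be defined.

At the start of stage $k$, the sequences $X$ and $X^*$ are defined on $[1,n_k]$. We also have a finite non-random set $\mathcal P_k$ of positions with $k-1$ moves, all consistent with $\mathfrak s$, and a random element $p^*_k$ of $\mathcal P_k$. We maintain the following property.

**(R)** Each $p\in\mathcal P_k$ ends at a time $n(p)\le n_k$. The covariance matrix of $Y$ on $(n(p),n_k]$ is a sum $F+S$ of positive semidefinite matrices that obey (5), with the values $r_k(p)$ and $\varepsilon_{k-1}(p)$ prescribed by $p$.

To begin, let $\mathcal P_a$ consist of the single position produced by the first $a-1$ moves of $\mathfrak s$, and let $n_a$ be its end (so $n_a=0$ if $a=1$). Define $X=X^*$ on $[1,n_a]$ by (6). Property (R) is trivial. Steps 1–3 describe stage $k$.

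**Step 1: the number of trials.** A position $p\in\mathcal P_k$ already fixes $r_{k+1},\ldots,r_{k+M-1}$. Put
$$r:=\max_{p\in\mathcal P_k}\sum_{m=k+1}^{k+M-1}r_m(p),\qquad\varepsilon:=\min\Big\{\frac1k,\ \min_{p\in\mathcal P_k}\varepsilon_{k-1}(p)\Big\}.$$
Let $\mathsf V$ be the finite dimensional space of pairs $(e,y)$, where $y\in\mathbb R^r$ and $e=(e_m)_{|m-k|<M}$ is a family of bounded sequences with $e_k=0$ and consecutive differences $e_m-e_{m-1}\in E_m$. Choose a centered Gaussian law $Q$ with a positive density on $\mathsf V$, so concentrated that under $Q$
$$\mathrm{Var}\big(e_m(n)+\langle v,y\rangle\big)\le\varepsilon/2\quad\text{for all }m,\ n\text{ and all }|v|\le1.\tag{8}$$
Let $\Gamma_k$ be standard Gaussian in $\mathbb R^r$, and define
$$V_k:=\big((B_m-B_k)_{|m-k|<M},\ \Gamma_k\big),\qquad \Xi'_k:=\big(p^*_k,B_k,B_{k+M},B_{k+2M},\ldots\big),\qquad\Xi_k:=\big(\Xi'_k,\ X^*|_{[1,n_k]}\big).$$
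By (4), $V_k$ takes its values in $\mathsf V^N$. We check that Lemma 1 applies to $(\Xi_k,V_k)$ and $Q^{\otimes N}$.

Call *free* the variables $O_m$ for $k-M+1<m\le k$, the variables $O'_m$ for $k<m<k+M$, and $\Gamma_k$. None of them enters $\Xi'_k$; in particular $p_k^*$ depends only on the indexes drawn in Step 3 of the earlier stages. Fix all the variables that are not free. By (4), the consecutive differences $B_m-B_{m-1}$ that determine $V_k$ are translates of $-O_m$ for $m\le k$, and of $O'_m-O'_{m-1}$ for $m>k$. This system is triangular, so $V_k$ is the image of the free variables under an affine bijection onto $\mathsf V^N$. Hence
$$\mathrm{law}(\Xi'_k,V_k)\ll\mathrm{law}(\Xi'_k)\otimes Q^{\otimes N}.$$
Next, $\zeta$ does not enter $(\Xi'_k,V_k)$. Given all the variables except $\zeta$, the vector $X^*|_{[1,n_k]}$ has a Lebesgue density, owing to the terms $\zeta(n)/n$. So the hypothesis of Lemma 1 holds with $\pi=\mathrm{law}(\Xi'_k)\otimes\mathrm{Leb}$. Fix $T$ so that the distance in that lemma is at most $2^{-k}\delta$.

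**Step 2: the trials.** Number the pairs $(p,t)\in\mathcal P_k\times\{1,\ldots,T\}$ by $q=1,\ldots,L$, and let $p_q$ be the position in the $q$th pair. Put $R:=L\dim\mathsf V$ and $\alpha_1:=\varepsilon/2$. Let $J_0:=\{n_k+1\}$, and set $Y=0$ on $J_0$.

Suppose that $Y$ is defined on consecutive intervals $J_0,\ldots,J_{q-1}$, with variances at most $\varepsilon$ there, and that $0<\alpha_q\le\varepsilon/2$. Write $J=J_0\cup\cdots\cup J_{q-1}$, and take $F,S$ from (R) for $p_q$. From the position $p_q$, let player $a$ make the move
$$I_k=(n(p_q),n_k]\cup J,\quad F_k=F\oplus0,\quad S_k=S\oplus\mathrm{Cov}(Y|_J),\quad\varepsilon_k=\alpha_q,\quad r_{k+M}=R,\tag{9}$$
with label $k-M$ on $(n(p_q),n_k]$ and label $k$ on $J$. This move is legal, by (R) and because $\varepsilon\le\varepsilon_{k-1}(p_q)$.

The strategy $\mathfrak s$ replies with moves $k+1,\ldots,k+M-1$, which lead to a position $p'_q$. These moves cover an interval $J_q$ following $J_{q-1}$, and their labels satisfy $|\beta(n)-k|<M$. The direct sum of their matrices $F_m$ has rank at most $r$ and diagonal at most $1$. It is therefore the Gram matrix of vectors $v_n\in\mathbb R^r$, $n\in J_q$, with $|v_n|\le1$. The direct sum of their matrices $S_m$ has diagonal at most $\alpha_q$; let $\xi_q$ be centered Gaussian with this covariance matrix.

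Let $g_q=(e^q,y^q)$ have law $Q$, and set
$$Y(n):=e^q_{\beta(n)}(n)+\langle v_n,y^q\rangle+\xi_q(n),\qquad n\in J_q.\tag{10}$$
By (8), $\mathrm{Var}\,Y(n)\le\varepsilon/2+\alpha_q\le\varepsilon$. Put $\alpha_{q+1}:=\varepsilon_{k+M-1}(p'_q)\in(0,\alpha_q]$, and pass to the next trial. All the intervals, labels, matrices and vectors chosen here are non-random.

After $L$ trials, set $n_{k+M}:=\max J_L$ and $\mathcal P_{k+M}:=\{p'_1,\ldots,p'_L\}$. We verify (R) for $p'_q$. The interval concerned is $J_{q+1}\cup\cdots\cup J_L$. On it, the first two terms of (10) are linear in $g_{q+1},\ldots,g_L$. Their covariance matrix thus has rank at most $R=r_{k+M}(p'_q)$, and its diagonal is at most $1$ by (8). The third term is independent of them and has variances at most $\alpha_{q+1}=\varepsilon_{k+M-1}(p'_q)$. So (R) holds.

**Step 3: planting.** Draw $\theta_k$ uniformly from $\{1,\ldots,T\}$, independently of everything else. Let $q_k$ be the number of the pair $(p^*_k,\theta_k)$, and put $p^*_{k+M}:=p'_{q_k}$. Define $X^*$ on $(n_k,n_{k+M}]$ by (7) and (10), with $g_{q_k}$ replaced by $V_k$. This ends stage $k$.

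**Step 4: $X$ has the required form.** Put $k(n)=k$ on stage $k$, and $k(n)=a$ on $[1,n_a]$, where $U_{\beta(n)}=0=U_a$. The components of $X(n)-U_{k(n)}(n)$ are non-random linear expressions in the Gaussian noises. They are therefore i.i.d. centered Gaussian sequences, independent of $(U_k)_k$. On stage $k$ their variances are at most $2^{1-k}+1/k+1/n^2$, which tends to $0$.

**Step 5: $X^*$ follows the strategy.** Condition on all the $\theta_k$. The positions $p^*_k$ extend one another, so they define a play $\omega$ consistent with $\mathfrak s$. Its intervals are the intervals $I_k$ of player $a$, given by (9) with $q=q_k$, and the intervals of the replies, which fill $[1,n_a]$ and the sets $J_{q_k}$.

On $J_{q_k}$ we have
$$X^*(n)=B_{\beta(n)}(n)+\langle v_n,\Gamma_k\rangle+\xi_{q_k}(n)+\frac{\zeta(n)}n.$$
The two middle terms have the block diagonal covariance matrix $\bigoplus_{k<m<k+M}(F_m+S_m)$, as (6) requires.

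On $I_k$ nothing is planted, so (7) holds for $X^*$. The background there is $B_{k-M}$ up to time $n_k$ and $B_k$ afterwards, in agreement with the labels. By (9), the covariance matrix of $Y$ on $I_k$ is $F_k+S_k$.

These pieces use disjoint sets of the variables $g_q,\xi_q,\Gamma_k$, so their noises are independent. The conditional law of $X^*$ is therefore $P_\omega$, and Lemma 2 yields
$$\mathbb E\,\varphi_a(X^*)\le1/M.\tag{11}$$

**Step 6: $X$ is close to $X^*$ in law.** Let $X^{[k]}$ equal $X^*$ on $[1,n_k]$ and $X$ on $(n_k,\infty)$, so that $X^{[a]}=X$. By (7) and (10), $X^{[k]}$ is a measurable function of three independent objects:

- the variable $\Xi_k$;
- the $T$ variables $g_q$ attached to the pairs $(p^*_k,t)$, which are i.i.d. with law $Q^{\otimes N}$;
- the other $g_q$ of stage $k$ listed in order, the $g_q$ of later stages, the $\xi_q$ of stages $\ge k$, and $(\zeta(n))_{n>n_k}$.

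The last two objects are also independent of $(\Xi_k,V_k,\theta_k)$. The sequence $X^{[k+M]}$ is the same function, evaluated after the $\theta_k$th entry of the second object is replaced by $V_k$. By the choice of $T$, the laws of $X^{[k]}$ and $X^{[k+M]}$ are at distance at most $2^{-k}\delta$.

Summing over the stages, the laws of $X$ and $X^{[k]}$ are at distance at most $\delta$ for every $k$. Hence $|\mathbb P(X\in A)-\mathbb P(X^*\in A)|\le\delta$ for every Borel set $A$ that depends on finitely many coordinates. By the monotone class theorem this holds for every Borel set $A$. Together with (11), it proves Theorem 1. ∎

**Corollary 1.** *For every Borel function $f:\mathbb R^{\mathbb N}\to\mathbb R$ and every $\delta>0$, there is a Gaussian sequence $X$ that converges in $L^2(\mathbb P)$ to a constant $x\in\{0,1\}$ and satisfies $\mathbb P(f(X)=x)\le\frac12+\delta$.*

**Proof.** Take $M=2$ and $N=1$. Let $U_k=(1,1,\ldots)$ for even $k>2$, and $U_k=0$ otherwise. Apply Theorem 1 to $\varphi_1=\mathbf 1_{\{f=0\}}$ and $\varphi_2=\mathbf 1_{\{f=1\}}$. ∎

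**Remark 2.** Blackwell's sequences are bounded, whereas Corollary 1 fails for a.s. bounded Gaussian sequences. Indeed, let such a sequence converge in probability to $x$. The Gaussian Poincaré inequality gives $\mathrm{Var}(\sup_{n\ge m}X(n))\le\sup_{n\ge m}\mathrm{Var}\,X(n)\to0$, so $\limsup X(n)$ is a.s. constant. By symmetry about the mean, $\frac12(\limsup X(n)+\liminf X(n))=x$ a.s.

## 5 Non-existence of Strongly Consistent Algorithms

### 5.1 From Gaussian Sequences to Sample Paths

We use the wavelet expansion of fBm (Benassi et al., 1997), with the index frozen at dyadic points as in Ayache and Bertrand (2010). The difference is that our coefficients may be strongly dependent.

Let $\psi$ be a real Meyer wavelet (Lemarié and Meyer, 1986). Its Fourier transform $\widehat\psi$ is smooth, with compact support not containing $0$. The functions $\psi_{j,\nu}=2^{j/2}\psi(2^j\cdot-\nu)$, $(j,\nu)\in\mathbb Z^2$, form an orthonormal basis of $L^2(\mathbb R)$. For $h\in(0,1)$ define the real function
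$$\Psi(y,h):=C_h\int_{\mathbb R}\frac{e^{\mathrm iyu}\,\widehat\psi(u)}{|u|^{h+1/2}}\,\mathrm du,\qquad C_h^{-2}:=2\pi\int_{\mathbb R}\frac{|e^{\mathrm iu}-1|^2}{|u|^{2h+1}}\,\mathrm du.$$
Parseval's identity, applied to $(e^{\mathrm itu}-e^{\mathrm isu})|u|^{-h-1/2}$ and the Fourier transforms of the $\psi_{j,\nu}$, gives
$$\sum_{(j,\nu)\in\mathbb Z^2}2^{-2jh}\big(\Psi(2^jt-\nu,h)-\Psi(2^js-\nu,h)\big)^2=|t-s|^{2h}.\tag{12}$$

Fix a local form $(H,\sigma)$. The function $\Psi$ is continuous, and integration by parts shows that
$$|\Psi(y,h)|+|\partial_y\Psi(y,h)|\le C(1+|y|)^{-4},\qquad h\in[h_-,h_+].\tag{13}$$
Let $\Lambda:=\{(j,\nu)\in\mathbb Z^2:j\ge0,\ |\nu|\le2^{j+1}\}$. For $\lambda=(j,\nu)$, let $t_\lambda$ be the point of $[0,1]$ nearest to $\nu2^{-j}$, and put $H_\lambda:=H(t_\lambda)$. For $x\in\mathbb R^\Lambda$ set
$$\Phi(x)(t):=\sum_{j\ge0}\ \sum_{|\nu|\le2^{j+1}}x_\lambda\,2^{-jH_\lambda}\,\Psi(2^jt-\nu,H_\lambda)$$
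if the series in $j$ converges uniformly on $[0,1]$, and $\Phi(x):=0$ otherwise. The map $\Phi:\mathbb R^\Lambda\to C[0,1]$ is Borel and does not depend on $\sigma$.

Call $(j,\nu)$ and $(j',\nu')$ *$D$-neighbors* if $0<|j-j'|\le D$, or if $j=j'$ and $0<|\nu-\nu'|\le D$.

**Lemma 3.** *Let $(X_\lambda)_{\lambda\in\Lambda}$ be a centered Gaussian family. Suppose that $\mathrm{Var}\,X_\lambda-\sigma(t_\lambda)^2\to0$ as $j\to\infty$, uniformly in $\nu$. Suppose also that for each $D$, $\mathrm{Cov}(X_\lambda,X_{\lambda'})\to0$ as $j\to\infty$, uniformly over $D$-neighbors $\lambda,\lambda'$. Then the law of $\Phi(X)$ belongs to $\mathcal G(H,\sigma)$.*

**Proof.** The variances are bounded, so $\max_\nu|X_{(j,\nu)}|=O(j)$ a.s. by the Borel–Cantelli lemma. By (13), the $j$th term of the series has supremum norm $O(j2^{-jh_-})$. Hence the series converges uniformly a.s., and $Z=\Phi(X)$ is a continuous centered Gaussian process.

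For $t\in[0,1]$ and $\lambda\in\Lambda$, write $y=2^jt-\nu$. Then
$$2^{j|H(t)-H_\lambda|}\le C(1+|y|)^2.\tag{14}$$
Indeed, if $|y|\ge2^{j/2}$, the left-hand side is at most $2^j\le y^2$. Otherwise $|t-t_\lambda|\le2^{-j/2}$, and it is bounded by (1).

Take $s\ne t$ in $[0,1]$, and put $\tau=|t-s|$, $h=H(t)$, $y'=2^js-\nu$ and $b_j=2^j\tau=|y-y'|$. We have $\tau^{-h}(Z(t)-Z(s))=\sum_\lambda w_\lambda X_\lambda$, where
$$w_\lambda:=\tau^{-h}2^{-jH_\lambda}\big(\Psi(y,H_\lambda)-\Psi(y',H_\lambda)\big).$$
Set $w_\lambda=0$ outside $\Lambda$. We compare these weights with
$$w^\circ_\lambda:=b_j^{-h}\big(\Psi(y,h)-\Psi(y',h)\big),\qquad\lambda\in\mathbb Z^2,$$
which satisfy $\sum_\lambda(w_\lambda^\circ)^2=1$ by (12). With $\gamma:=\min\{h_-,1-h_+\}$, we have
$$|w_\lambda|+|w^\circ_\lambda|\le C\min\{b_j,b_j^{-1}\}^\gamma\big((1+|y|)^{-2}+(1+|y'|)^{-2}\big).\tag{15}$$
For $b_j\le1$ this follows from the mean value theorem, (13) and (14). For $b_j>1$ we bound the two values of $\Psi$ separately by (13). For the first we use (14). For the second we use (14) at $s$, together with $\tau^{-h}\le C\tau^{-H(s)}$, which follows from (1).

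Fix $L\in\mathbb N$, and let
$$\Delta:=\{\lambda\in\mathbb Z^2:\ 2^{-L}\le b_j\le2^L,\ |y|\le2^{L+1}\}.$$
If $b_j\le2^L$ and $|y|>2^{L+1}$, then $|y'|>2^L$. So (15) gives
$$\sum_{\lambda\notin\Delta}\big(|w_\lambda|+|w^\circ_\lambda|\big)\le C2^{-\gamma L}.\tag{16}$$

The cardinality of $\Delta$ is bounded in terms of $L$, and its distinct elements are $2^{L+2}$-neighbors. Let $\tau\to0$; all the limits below are uniform in $s$, $t$ and $\lambda\in\Delta$. We have $j\to\infty$, so eventually $\Delta\subset\Lambda$. Since $|t_\lambda-t|\le2^{L+1-j}$, we have $\sigma(t_\lambda)-\sigma(t)\to0$, and $j|H_\lambda-h|\to0$ by (1). Hence $w_\lambda-w^\circ_\lambda\to0$. The hypotheses on $X$ now give
$$\mathrm{Var}\Big(\sum_{\lambda\in\Delta}w_\lambda X_\lambda\Big)=\sigma(t)^2\sum_{\lambda\in\Delta}(w^\circ_\lambda)^2+o(1)=\sigma(t)^2+O(2^{-\gamma L})+o(1).$$
By (16), the sum over $\lambda\notin\Delta$ has $L^2(\mathbb P)$ norm $O(2^{-\gamma L})$. Letting $\tau\to0$ and then $L\to\infty$ proves (2). ∎

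Taking independent coefficients shows in particular that $\mathcal G(H,\sigma)$ is never empty.

### 5.2 Main Results

**Theorem 2.** *Suppose that $H_1=\cdots=H_\kappa$. Let $M$ be the number of partitions of $\{1,\ldots,N\}$ into $\kappa$ blocks. Then*
$$\sup_{\text{rules }f}\ \inf_{\text{models}}\ \mathbb P(f=G)\ =\ \sup_{\text{algorithms }(f_n)}\ \inf_{\text{models}}\ \mathbb P(f_n=G\text{ for all large }n)\ =\ \frac1M.$$

**Proof.** A rule is a constant algorithm. Conversely, an algorithm defines a rule, namely the eventual value of $f_n$ if there is one and a fixed partition otherwise. So the two suprema agree. A uniformly random partition achieves $1/M$. It remains to bound the success probability of a given rule $f$.

List the partitions as $G_1,\ldots,G_M$, and choose a surjection $c_a$ whose level sets form $G_a$. Enumerate $\Lambda$ by increasing $j$, and so identify it with $\mathbb N$. Let $\chi^{k,i}_{u,v}$, for $k>M$, $i\le N$ and $u,v\in\mathbb Z/k\mathbb Z$, be i.i.d. standard normal. For $k>M$ with $k\equiv a\pmod M$, put
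$$U^i_k(\lambda):=\sigma_{c_a(i)}(t_\lambda)\,\chi^{k,i}_{j\bmod k,\ \nu\bmod k},\qquad\lambda=(j,\nu),$$
and put $U_k=0$ for $k\le M$. For $k>M$, $U_k^i$ lies in the span of $k^2$ non-random bounded sequences. Define
$$\varphi_a(x^1,\ldots,x^N):=\mathbb P\big(f(\Phi(x^1),\ldots,\Phi(x^N))=G_a\big),$$
where the probability refers to the seed only. These functions are Borel and sum to $1$.

Given $\delta>0$, Theorem 1 provides $a$ and families $X^i_\lambda=U^i_{k(\lambda)}(\lambda)+\eta^i(\lambda)$ with $\mathbb E\varphi_a(X)\le1/M+\delta$. The families $X^1,\ldots,X^N$ are independent and centered Gaussian. Since every $k(\lambda)$ is congruent to $a$, the law of $X^i$ depends on $i$ only through $c_a(i)$.

We check the hypotheses of Lemma 3. As $j\to\infty$, we have $k(\lambda)\to\infty$ and $\mathrm{Var}\,\eta(\lambda)\to0$, uniformly in $\nu$. Thus $\mathrm{Var}\,X^i_\lambda-\sigma_{c_a(i)}(t_\lambda)^2\to0$. If $\lambda,\lambda'$ are $D$-neighbors and $k(\lambda),k(\lambda')>\max\{D,M\}$, then $U^i_{k(\lambda)}(\lambda)$ and $U^i_{k(\lambda')}(\lambda')$ involve different variables $\chi$. Hence
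$$\mathrm{Cov}(X^i_\lambda,X^i_{\lambda'})=\mathrm{Cov}(\eta(\lambda),\eta(\lambda'))\to0.$$

By Lemma 3, the paths $Z^i=\Phi(X^i)$ follow a model with ground truth $G_a$. Under it, $\mathbb P(f=G_a)=\mathbb E\varphi_a(X)\le1/M+\delta$. Theorem 2 is proved. ∎

**Theorem 3.** *For any $\kappa$ distinct local forms and any $N>\kappa\ge2$, the following are equivalent.*

*(i) The functions $H_1,\ldots,H_\kappa$ are pairwise distinct.*

*(ii) There is a strongly consistent algorithm.*

*(iii) There is a rule that equals $G$ almost surely under every model.*

**Proof.** Proposition 2 shows that (i) implies (ii). Taking the eventual value of the algorithm shows that (ii) implies (iii).

Suppose that $f$ satisfies (iii) and that, say, $H_1=H_2$. Fix $\mu_l\in\mathcal G(H_l,\sigma_l)$ for $l\ge3$. Consider $N-\kappa+2\ge3$ paths from a model over the first two local forms. Use the seed to append one independent path from each of $\mu_3,\ldots,\mu_\kappa$, apply $f$, and delete the appended indexes. If the result does not have two blocks, return a fixed partition that does. This rule is a.s. correct under every model over the first two local forms, which contradicts Theorem 2. ∎

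The simplest case is already of interest. For continuous semimartingales, a single Borel function of the path gives the quadratic variation, whatever the law (Karandikar, 1995). There is no such function for Gaussian processes.

**Corollary 2.** *If $\sigma>0$ is constant and $Z$ has law in $\mathcal G(\frac12,\sigma)$, then $\sum_{m=0}^{n-1}(Z(\frac{m+1}n)-Z(\frac mn))^2\to\sigma^2$ in $L^2(\mathbb P)$. However, no Borel function on $C[0,1]$ equals this limit almost surely under all laws in $\mathcal G(\frac12,1)\cup\mathcal G(\frac12,2)$.*

**Proof.** The first claim is contained in Proposition 3. Grouping three paths by the values of such a function would give a rule satisfying (iii) of Theorem 3, although (i) fails. ∎

**Remark 3.** The failure is not caused by degenerate covariances. Let $H$ be constant and $0<\sigma_*<\min_{l,t}\sigma_l(t)$. Apply Theorem 2, with the scales $(\sigma_l^2-\sigma_*^2)^{1/2}$, to the rule that adds an independent copy of $\sigma_*B^H$ to each path before applying $f$. The processes that defeat $f$ then contain an independent exact fBm component.

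**Remark 4.** Theorem 2 cannot be extended in ZFC from Borel rules to universally measurable ones. Under the continuum hypothesis, Mokobodzki's medial limit (Meyer, 1973) is a universally measurable function on $[0,1]^{\mathbb N}$ that a.s. equals the limit of every sequence converging in probability. Applied to the outputs of the algorithm of Proposition 3, it returns the ground truth almost surely.

## 6 Conclusions and Future Prospects

We have determined when Gaussian locally asymptotically self-similar processes can be clustered almost surely. The functional index can be read from one path. The scale can be estimated in probability, but it is not a Borel function of the path. Hence convergence in probability, as in Peng et al. (2018), cannot be upgraded to almost sure convergence under Assumption $(\mathcal A)$, whatever the algorithm. Two problems remain open.

**(1)** Our number of paths is arbitrary but fixed. In the online setting each cluster may receive infinitely many independent paths with one law, and our argument does not cover this case.

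**(2)** The laws that defeat a given rule are built from a winning strategy, so they are not explicit. We do not know whether Theorem 1 has a proof that avoids Borel determinacy.
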